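# The Exact Worst-Case Error of Early-Stopped Langevin Dynamics for Strongly Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahoo, Ali and Dobriban proposed to approximate the posterior under a $\mathrm{Normal}(0,I_p/\lambda)$ prior by running Langevin dynamics on the likelihood alone, and stopping at time $1/\lambda$. We determine how well this can work for well-specified models with $m$-strongly log-concave, $L$-smooth likelihoods, when the dynamics start at zero. For every $m$ and every fixed stopping time, we find the exact worst-case expected squared Wasserstein error as $p,L\to\infty$. At time $1/\lambda$, it approaches about $2.55\,p/\lambda$ as $m\to0$, which is worse than a draw from the prior. With the best data-dependent time, it is $\min\{1,\lambda^2/m^2\}\,p/\lambda$, a guarantee already achieved by either never starting or never stopping. The lower bounds come from models in which the dynamics circle the posterior. Finally, for $m\le\lambda\le L$, we show that the worst-case ratio of the error at time $1/\lambda$ to the Bayes risk has order $\min\{\kappa,(p+\log\kappa)^2\}$, where $\kappa=1+L/\lambda$. For Gaussian likelihoods, this ratio is known to be at most $0.2379$.

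## 1 Introduction

Suppose that parameters $\beta\in\mathbb R^p$ and data $y$ are generated by

$$\beta\sim\mathrm{Normal}(0,I_p/\lambda),\qquad y\mid\beta\sim f(y\mid\beta).\tag{1}$$

Write $\pi_y$ for the posterior, and $F_y=-\log f(y\mid\cdot)$ for the negative log likelihood. Standard Langevin dynamics sample from $\pi_y$ by following the negative gradient of $F_y+\lambda\|\cdot\|^2/2$, with added noise. The *early-stopped* dynamics of Sahoo, Ali and Dobriban omit the prior term:

$$d\beta_t=-\nabla F_y(\beta_t)\,dt+\sqrt2\,dW_t,\qquad\beta_0=0.\tag{2}$$

The prior enters only through the stopping time $t^*=1/\lambda$. The motivation comes from least squares, where gradient flow at time $1/\lambda$ resembles ridge regression with penalty $\lambda$ (Ali et al., 2019).

We measure the sampling error, and the size of the posterior, by

$$d_y(t)=W_2\big(\mathrm{Law}(\beta_t\mid y),\pi_y\big),\qquad\mathcal B=\mathbb E\|\beta-\mathbb E[\beta\mid y]\|^2.$$

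Here $W_2$ is the 2-Wasserstein distance and $\mathcal B$ is the Bayes risk. In Gaussian linear regression, Theorem 1 of Sahoo et al. implies

$$\mathbb E\,d_y(1/\lambda)^2\le0.2379\,\mathcal B.\tag{3}$$

The constant depends on neither the dimension nor the design. Their bounds for general strongly log-concave likelihoods, which use an initial draw from the prior, grow with the smoothness constant and do not take this form.

### 1.1 The limits of early stopping, and this paper

Is this gap due to the analysis, to the choice $t^*=1/\lambda$, or to the method? An arbitrary badly behaved convex function does not settle the question. The error in (3) is averaged over a well-specified model, so a counterexample must be a normalized likelihood whose own data lead the dynamics astray. This requirement turns out to change the value of the worst case.

We compute that value exactly. One consequence is that, when the dimension and smoothness constant are large,

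> *in the worst case over strongly log-concave likelihoods, no stopping time improves on the better of $t=0$ and $t=\infty$.*

## 2 A look at the results

Let $\mathcal M(p,m,L)$ be the class of models (1) in which, for every $y$, the function $F_y$ is $m$-strongly convex and has an $L$-Lipschitz gradient. These are Assumptions A1 and A2 of Sahoo et al., with strong convexity in its usual first-order sense. The sample space and its reference measure are arbitrary.

For $m,r>0$ and $t\ge0$, define

$$a_m(r)=\inf_{0<x\le r}\Big\{\frac{\log(1+x)}x+\frac{mx}2\Big\},\qquad w_m(t)=\frac{1-e^{-mt}}m.$$

The function $a_m$ is continuous and nonincreasing, with values in $(0,1]$. Hence there is a unique positive solution $D=D_m(t)$ of

$$D=e^{-mt}+a_m(D)\,w_m(t).\tag{4}$$

We show that the worst-case value of $\mathbb E\,d_y(t)^2$ is asymptotically $D_{m/\lambda}(\lambda t)^2\,p/\lambda$.

There are two regimes, both visible from $\log(1+x)\ge x-x^2/2$. If $m\ge1$, then $a_m=1$, and

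$$D_m(t)=\frac1m+\Big(1-\frac1m\Big)e^{-mt}.\tag{5}$$

If $m<1$, then $a_m(1)>m$, so $D_m(t)>1$ for all $t>0$. As $m\to0$, equation (4) becomes $D(D-1)=t\log(1+D)$.

**A short numerical example.** The table lists expected squared errors in units of $p/\lambda$. The first row uses (3) and $\mathcal B\le p/(m+\lambda)$.

| $m/\lambda$ | $\to0$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|
| Gaussian upper bound, $t=1/\lambda$ | 0.24 | 0.16 | 0.12 | 0.08 |
| Worst case, $t=1/\lambda$ | 2.55 | 1.80 | 1 | 0.32 |
| Worst case, $t=1/(2\lambda)$ | 1.74 | 1.42 | 1 | 0.47 |
| Worst case, best time for each $y$ | 1 | 1 | 1 | 0.25 |

In the same units, returning zero has error $1$, and returning a draw from the prior has error at most $2$.

### 2.1 Overview of contributions

- In Section 4, we bound the error at any fixed time, in every dimension and with no dependence on $L$. The bound is asymptotically exact.
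- In Section 5, for $m\ge\lambda$ and large $p,L$, we build one model that nearly attains the bound at all times simultaneously. It also defeats the discrete iteration for exponentially many steps, under any schedule of step sizes at most $1/L$.
- In Section 6, for $m\le\lambda\le L$, we find the factor that must replace $0.2379$ in (3), up to universal constants.

### 2.2 Outline

Section 3 discusses earlier work. Sections 4–6 state the results, and Section 7 concludes. The proofs are in the appendix.

## 3 Related work

The closest work is that of Sahoo et al., who introduced the problem and proved upper bounds. We are not aware of earlier matching lower bounds for log-concave models.

In optimization, Suggala et al. (2018) compare gradient and ridge paths under strong convexity. Wu et al. (2025) and Paik et al. (2025) give constant-factor comparisons for general smooth convex losses. Suggala et al. (2018) and Dauber et al. (2020) also give examples in which gradient methods miss the minimum-norm solution. These results concern point estimates, and do not identify the worst case under (1).

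Gradient curves of planar convex functions are known to be able to spiral (Daniilidis et al., 2010; see also Bolte and Pauwels, 2022). We use this phenomenon, through an explicit potential. The additional work is to place such a curve inside a normalized, strongly log-concave likelihood, with the posterior at its center.

Our upper bound uses the gradient flow view of Langevin dynamics (Jordan et al., 1998; Ambrosio et al., 2008). In that view, $\pi_y$ is one proximal step from a point mass (Chen et al., 2022), so we are comparing a flow with one implicit Euler step. General estimates of this kind appear in Muratori and Savaré (2020). Our Lemma 1 is related to the tight analysis of gradient descent by Drori and Teboulle (2014): in the limit $m\to0$, it yields the continuous-time version of their constant.

## 4 The worst case at a fixed stopping time

**Theorem 1** (Exact worst-case error). *Fix $m,\lambda>0$ and $t\ge0$. For all $p\ge1$ and $L\ge m$, every model in $\mathcal M(p,m,L)$ satisfies*

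$$\mathbb E\,d_y(t)^2\le\frac p\lambda\,D_{m/\lambda}(\lambda t)^2.$$

*Moreover,*

$$\lim_{p,L\to\infty}\ \sup_{\mathcal M(p,m,L)}\frac\lambda p\,\mathbb E\,d_y(t)^2=D_{m/\lambda}(\lambda t)^2.$$

Three comments may help to interpret the result.

- A standard synchronous coupling gives the upper bound with $a_m$ replaced by $1$. For $m\ge\lambda$, the content of the theorem is that this simple bound cannot be improved.
- For $m<\lambda$, it can be improved, because the posteriors average to the prior. This limits how far the free energy can fall below its value at the posterior, and produces the logarithm in $a_m$.
- Standard Langevin dynamics started at zero have expected squared error at most $e^{-2(m+\lambda)t}p/\lambda$, by contraction. This is smaller than the value above at every $t>0$.

## 5 A path that circles the posterior

Theorem 1 allows a different bad model at each time, so one might still hope to tune the time to the problem. The next result rules this out.

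**Theorem 2** (One model for all stopping times). *Let $m\ge\lambda$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\varepsilon,m/\lambda)$ such that, for all $p\ge C$ and $L\ge C\lambda$, some model in $\mathcal M(p,m,L)$ has Bayes risk*

$$\mathcal B\le C\Big(\frac pL+\frac1{p\lambda}\Big)$$

*and, with probability at least $1-\varepsilon$ over $y$, satisfies*

$$\sup_{t\ge0}\Big|\sqrt{\lambda/p}\;d_y(t)-D_{m/\lambda}(\lambda t)\Big|\le\varepsilon.$$

When $m=\lambda$, the distance to the posterior therefore stays essentially at its initial value forever. Yet the data are very informative: if $L\ge\lambda p^2$, the Bayes risk is $O(1/(p\lambda))$.

**Corollary 1** (Oracle stopping). *For all $m,\lambda>0$,*

$$\lim_{p,L\to\infty}\ \sup_{\mathcal M(p,m,L)}\frac\lambda p\,\mathbb E\inf_{t\ge0}d_y(t)^2=\min\Big\{1,\frac{\lambda^2}{m^2}\Big\}.$$

### 5.1 Discrete time, and Monte Carlo integration

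Consider the iteration

$$\beta^{(k)}=\beta^{(k-1)}-\tau_k\nabla F_y(\beta^{(k-1)})+\sqrt{2\tau_k}\,z^{(k)},$$

with independent standard normal vectors $z^{(k)}$. The step sizes $\tau_k\in(0,1/L]$ may depend on $y$. The initial point is either zero or an independent draw from the prior.

**Corollary 2** (Lower bound along the whole path). *The model and constant in Theorem 2 can be chosen so that the following also holds. Let $g(b)=\|b-\mathbb E[\beta\mid y]\|$. For any such iteration, with probability at least $1-\varepsilon$,*

$$\min_{0\le k\le e^{p/C}}g(\beta^{(k)})\ge\Big(\frac\lambda m-\varepsilon\Big)\sqrt{\frac p\lambda},\qquad\text{while}\qquad\mathbb E[g(\beta)\mid y]\le\varepsilon\sqrt{\frac p\lambda}.$$

The bound applies even to a rule that inspects all these iterates before selecting one. It also limits early-stopped quadrature. For the data-dependent, 1-Lipschitz test function $g$, every convex combination of these values $g(\beta^{(k)})$ has integration error at least $(\lambda/m-2\varepsilon)\sqrt{p/\lambda}$.

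### 5.2 The construction

The lower bounds in Theorems 1 and 2 are both cases of one statement.

**Proposition 1** (Prescribing the distance to the posterior). *Let $\lambda=1$, $m>0$, $R\ge1$, and $a=a_m(R)$. Put $r(t)=e^{-mt}+a\,w_m(t)$, and let $I=\{t\ge0:r(t)\le R\}$, an interval containing zero. For each $\varepsilon>0$, there is $C=C(\varepsilon,m,R)$ such that, for all $p,L\ge C$, some model in $\mathcal M(p,m,L)$ satisfies $\mathcal B\le C(p/L+1/p)$ and*

$$\mathbb P\Big(\sup_{t\in I}\big|d_y(t)/\sqrt p-r(t)\big|\le\varepsilon\Big)\ge1-\varepsilon.$$

The model has a small parameter $\delta$ and a large parameter $\ell$. Write $s^\pm=\max\{\pm s,0\}$ and $e_1=(1,0)$. On $\mathbb R^2$, let $V=\ell V_0+V_1$, where

$$\begin{aligned}V_0(x)&=\Phi(x)+\tfrac12\big((x_1-R)^+\big)^2,\\ V_1(x)&=(1-a)x_1+\log(1+x_1^+)-x_1^++\tfrac{m+5\delta}2\|x\|^2+\delta\sqrt{\|x\|^2+\ell^{-2}}.\end{aligned}$$

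The function $\Phi$, given in Lemma 2, is convex and nonnegative, and vanishes on the ray $\mathbb R_+e_1$. Given $\beta$, generate $y=(u,v,c,\zeta)$ as follows, with fresh randomness at each step.

1. Let $u$ be the unit vector in the direction of $\beta+z/\sqrt\ell$, where $z\sim\mathrm{Normal}(0,I_p)$.
2. Let $v$ be a uniform unit vector orthogonal to $u$. Write $P$ for the $2\times p$ matrix with rows $u,v$.
3. Let $c=P\beta/\sqrt p-\xi$, where $\xi\in\mathbb R^2$ has density proportional to $e^{-pV}$.
4. Let $\zeta\sim\mathrm{Normal}(\chi\,u^\top\beta,1)$, where $\chi=\mathbf 1\{c_1>1+\delta\}$.

The likelihood is normalized by construction. Informally, the posterior concentrates near $\hat\beta=\sqrt p\,P^\top c$. The term $\ell\Phi$ quickly carries the dynamics around a semicircle centered at $\hat\beta$, from $0$ to about $2\hat\beta$. They then move along the ray pointing outward from $\hat\beta$, at distance about $\sqrt p\,r(t)$. The last observation only serves to ensure strong convexity for atypical data.

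## 6 Comparison with the Bayes risk

We now return to (3), which measures the error relative to the spread of the posterior.

**Theorem 3** (Sharp relative error). *Let $p\ge1$, $0<m\le\lambda\le L$, and $\kappa=1+L/\lambda$. Up to universal constant factors,*

$$\sup_{\mathcal M(p,m,L)}\frac{\mathbb E\,d_y(1/\lambda)^2}{\mathcal B}\asymp\min\big\{\kappa,\,(p+\log\kappa)^2\big\}.$$

The rate has three regimes.

- For $\kappa\le p^2$, it is $\kappa$. This is also the guarantee for returning zero, since $\mathcal B\ge p/(\lambda\kappa)$.
- For $p^2\le\kappa\le e^p$, it is $p^2$. The ratio stops growing because a sufficiently narrow posterior forces the likelihood alone to confine the dynamics near it.
- For $\kappa\ge e^p$, it is $\log^2\kappa$, and the lower bound comes from rare data sets. In particular, the ratio is unbounded even in dimension one.

## 7 Conclusion

Strong log-concavity and smoothness do not suffice for early stopping to replace a Gaussian prior. Equation (4) gives the best bound that holds uniformly in $p$ and $L$, and tuning the stopping time cannot improve the worst case beyond its two endpoints.

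Our likelihoods are built for this purpose, and are not generalized linear models. The results are therefore compatible with the favorable experiments of Sahoo et al. The worst case for logistic or Poisson regression remains open, as does the exact constant at a fixed value of $L/\lambda$.

## 8 Appendix

Replacing $(\beta,t,m,L)$ by $(\sqrt\lambda\beta,\lambda t,m/\lambda,L/\lambda)$ reduces every statement to $\lambda=1$, which we assume from now on.

### 8.1 Proofs for Section 4

Let $\mu_t=\mathrm{Law}(\beta_t\mid y)$. Define the free energy $H_y(\nu)=\int F_y\,d\nu+\int\nu\log\nu$. We use three standard facts, valid when $F_y$ is $m$-strongly convex (Ambrosio et al., 2008, Section 9.3 and Theorems 2.4.15, 11.2.1 and 11.2.8).

- **(F1)** $H_y$ is $m$-convex along $W_2$ geodesics.
- **(F2)** The curve $\mu_t$ is $W_2$-continuous on $[0,\infty)$. Both $\mu_t$ and $H_y(\mu_t)$ are locally Lipschitz on $(0,\infty)$, and $-\frac d{dt}H_y(\mu_t)$ equals the squared metric speed almost everywhere.
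- **(F3)** For $\nu$ with finite second moment and free energy, and almost every $t$,
$$\tfrac12\tfrac d{dt}W_2^2(\mu_t,\nu)+\tfrac m2W_2^2(\mu_t,\nu)\le H_y(\nu)-H_y(\mu_t).$$

#### 8.1.1 Proof of Theorem 1

Write $M(\nu)=\int\|b\|^2d\nu(b)$. We have $d_y(0)^2=M(\pi_y)$, whose expectation is $p$. This settles $t=0$.

Fix $t>0$, and put $J_y(t)=H_y(\pi_y)-H_y(\mu_t)+\frac m2d_y(t)^2$. Lemma 1 below gives

$$d_y(t)^2\le e^{-mt}d_y(0)\,d_y(t)+w_m(t)\,J_y(t).\tag{6}$$

Let $(\nu_{y,s})_{s\in[0,1]}$ be the unique geodesic from $\pi_y$ to $\mu_t$. By (F1), and since $\pi_y\propto e^{-F_y-\|\cdot\|^2/2}$,

$$sJ_y(t)-\tfrac m2s^2d_y(t)^2\le H_y(\pi_y)-H_y(\nu_{y,s})=\frac{M(\nu_{y,s})-M(\pi_y)}2-D_{\rm kl}(\nu_{y,s}\|\pi_y).\tag{7}$$

Also, $M(\nu_{y,s})^{1/2}\le d_y(0)+s\,d_y(t)$. Dropping the divergence in (7), dividing by $s$, and letting $s\to0$ gives $J_y(t)\le d_y(0)d_y(t)$. Hence

$$d_y(t)\le\big(e^{-mt}+w_m(t)\big)\,d_y(0).\tag{8}$$

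Together with (6), these bounds show that $d_y(t)^2$ and $J_y(t)$ are integrable. Let $\bar d^{\,2}=\mathbb E\,d_y(t)^2/p$, which we may assume is positive.

Now we use well-specification. The average of $\pi_y$ over $y$ is $\mathrm{Normal}(0,I_p)$. Let $\bar\nu$ be the average of $\nu_{y,s}$, so that $M(\bar\nu)\le p(1+s\bar d)^2$. The divergence is jointly convex, and Gaussians maximize entropy at a given second moment. Therefore

$$\mathbb E\,D_{\rm kl}(\nu_{y,s}\|\pi_y)\ge D_{\rm kl}\big(\bar\nu\,\|\,\mathrm{Normal}(0,I_p)\big)\ge\frac{M(\bar\nu)-p}2-\frac p2\log\frac{M(\bar\nu)}p.$$

Taking expectations in (7) yields

$$s\,\mathbb EJ_y(t)\le p\log(1+s\bar d)+\tfrac{pm}2(s\bar d)^2.$$

Optimizing over $s\in(0,1]$ gives $\mathbb EJ_y(t)\le p\,\bar d\,a_m(\bar d)$. By (6) and the Cauchy–Schwarz inequality,

$$\bar d\le e^{-mt}+w_m(t)\,a_m(\bar d).$$

Since $a_m$ is nonincreasing, $\bar d\le D_m(t)$.

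For the lower bound, apply Proposition 1 with $R=\max\{1,D_m(t)\}$. If $m<1$, then $R=D_m(t)$, while if $m\ge1$, then $a=1$. In both cases $r(t)=D_m(t)\le R$. For small $\varepsilon$ and all large $p,L$, we obtain a model with $\mathbb E\,d_y(t)^2\ge(1-\varepsilon)(D_m(t)-\varepsilon)^2p$. ∎

#### 8.1.2 Statement and proof of helper Lemma 1

**Lemma 1.** *Inequality (6) holds for every $y$ and every $t>0$.*

*Proof.* Drop the subscript $y$, and call the final time $T$. If $d(T)=0$, then $J(T)=0$ and there is nothing to prove. Otherwise, let $t_0$ be the last zero of $d$ in $[0,T]$, or $t_0=0$ if there is none.

On $(t_0,T]$, define $A=J/d$ and $q=A-md-d'$. By (F3), $q\ge0$ almost everywhere, and in particular $d'\le A$. The metric speed is at least $|d'|$, so (F2) gives $J'\ge(d')^2+mdd'$. Thus

$$A'=\frac{J'-Ad'}d\ge-\frac{q\,d'}d.$$

Fix $s\in(t_0,T)$. On $[s,T]$, let $k(t)=(e^{m(t-s)}-1)/m$, and consider the Lipschitz function

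$$N(t)=e^{m(t-s)}d(t)-d(s)-k(t)A(t).$$

Almost everywhere,

$$N'=-e^{m(t-s)}q-kA'\le\frac qd\big(kd'-e^{m(t-s)}d\big)\le-\frac qd\big(N+d(s)\big).$$

So $N'\le0$ wherever $N\ge0$. Since $N(s)=0$, we get $N(T)\le0$. Letting $s\downarrow t_0$,

$$d(T)\le e^{-m(T-t_0)}d(t_0)+w_m(T-t_0)A(T).$$

If $t_0=0$, multiplying by $d(T)$ gives (6). If $t_0>0$, then $d(t_0)=0$, so $A(T)>0$ and $d(T)\le w_m(T)A(T)$. This also gives (6). ∎

### 8.2 Proofs for Section 5

#### 8.2.1 Proof of Proposition 1

Fix $\delta\in(0,1/10)$, and take $\Phi$, $\omega$ and $s_\delta$ from Lemma 2. Constants in $O(\cdot)$ depend only on $m,R$, while constants written $C_\delta$ may also depend on $\delta$. Let $K$ be sufficiently large in terms of $\delta,m,R$. Assume $p,L\ge K^2$, and set

$$\ell=\min\{L,p^2\}/K,\qquad\text{so that}\quad K\le\ell\le p^2/K.$$

**Step 1: the likelihood.** In polar coordinates, the density of $u$ given $\beta=b$ is a constant multiple of $\int_0^\infty s^{p-1}e^{-\ell\|su-b\|^2/2}ds$. Define

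$$\Psi(q)=-\frac1p\log\int_0^\infty s^{p-1}e^{-p\ell(s-q)^2/2}\,ds,$$

and write $b^\perp=b-P^\top Pb$. Multiplying the four conditional densities gives, up to an additive constant,

$$F_y(b)=\frac\ell2\|b^\perp\|^2+p\,G\Big(\frac{Pb}{\sqrt p}-c\Big)+\frac12(\zeta-\chi\,u^\top b)^2.\tag{9}$$

Here $G=\ell G_0+G_1$, with

$$G_0(x)=V_0(x)+\tfrac12(x_2+c_2)^2,\qquad G_1(x)=V_1(x)+\Psi(x_1+c_1).$$

By Lemma 3, $0\le\Psi''\le\ell$. So $\nabla F_y$ and $\nabla G$ are Lipschitz with constant at most $C_\delta\ell\le\delta L$.

The only nonconvex term in (9) is $\log(1+x_1^+)-x_1^+$. It is continuously differentiable, and its second derivative is $-(1+x_1)^{-2}$ for $x_1>0$ and zero for $x_1<0$. If $\chi=1$, the last term of (9) compensates for it. If $\chi=0$, then $c_1\le1+\delta$. Using $1/p\le\delta$ and $2\ell^{-1/2}\le\delta$, Lemma 3(c) gives, for $x_1>0$,

$$\Psi''(x_1+c_1)\ge\frac{1-\delta}{(1+2\delta)^2(1+x_1)^2}\ge\frac1{(1+x_1)^2}-5\delta.$$

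Thus $G_1$ is $m$-strongly convex when $\chi=0$. As $\ell\ge m$, the function $F_y$ is $m$-strongly convex for every $y$, and the model lies in $\mathcal M(p,m,L)$.

**Step 2: typical data.** The distance from $\beta$ to the line $\mathbb Ru$ is at most $\|z\|/\sqrt\ell$. Also, $\beta-\hat\beta=\beta^\perp+\sqrt p\,P^\top\xi$. By Lemma 4,

$$\mathcal B\le\mathbb E\|\beta-\hat\beta\|^2\le\frac p\ell+p\,\mathbb E\|\xi\|^2\le C_\delta\Big(\frac p\ell+\frac1p\Big).$$

This proves the claim about the Bayes risk. The right side is also at most $C_\delta p/K$.

Since $P(\beta+z/\sqrt\ell)=\|\beta+z/\sqrt\ell\|\,e_1$, we have $\big\|P\beta-\|\beta\|e_1\big\|\le2\|z\|/\sqrt\ell$. Together with $\mathbb E(\|\beta\|-\sqrt p)^2\le2$, this gives $\mathbb E\|c-e_1\|^2\le C_\delta/K$.

The uniform choice of $v$ gives $\mathbb E(v^\top\beta)^2\le p/(\ell(p-1))$. Hence

$$\ell\,\mathbb Ec_2^2\le\frac2{p-1}+C_\delta\Big(\frac1\ell+\frac\ell{p^2}\Big)\le\frac{C_\delta}K.$$

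By Markov's inequality, with probability at least $1-\delta$ the data satisfy

$$\|c-e_1\|\le\frac\delta{1+s_\delta},\qquad\ell c_2^2\le\delta^2,\qquad\mathbb E\big[\|\beta-\hat\beta\|^2\mid y\big]\le\delta^2p.\tag{10}$$

Fix such a $y$, and note that $\chi=0$. Let $x(t)$ solve $x'=-\nabla G(x)$, with $x(0)=-c$.

**Step 3: the semicircle.** The curve $s\mapsto x(s/\ell)$ is a gradient flow of the convex function $G/\ell$. For $s\le s_\delta$, we have $\|\omega(s)\|\le1\le R$, so $\nabla V_0(\omega)=\nabla\Phi(\omega)$. Monotonicity of $\nabla G$ gives

$$\frac d{ds}\|x(s/\ell)-\omega(s)\|\le\Big\|\omega'+\frac{\nabla G(\omega)}\ell\Big\|\le|c_2|+\frac{\|\nabla G_1(\omega)\|}\ell\le2\|c-e_1\|+O(\ell^{-1/2}).$$

The last step uses Lemma 3(a), with $(\omega_1+c_1)^-\le|c_1-1|$. Integrating and using (10), we get $\|x(s/\ell)-\omega(s)\|=O(\delta)$ for $s\le s_\delta$.

Put $t_1=s_\delta/\ell$. On $[0,t_1]$ we have $r(t)=1+O(\delta)$. Lemma 2 therefore gives

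$$\big|\,\|x(t)\|-r(t)\big|=O(\delta)\tag{11}$$

on this interval, as well as $\|x(t_1)-r(t_1)e_1\|=O(\delta)$.

**Step 4: the ray.** For $t\in I$ with $t\ge t_1$, let $\bar x=r(t)e_1$. Since $0<r\le R$, we have $V_0(\bar x)=0$. As $G_0$ is convex and nonnegative,

$$\ell\langle\nabla G_0(x),x-\bar x\rangle\ge-\ell G_0(\bar x)=-\ell c_2^2/2\ge-\delta^2/2.$$

By Lemma 3(b), $\Psi'(r+c_1)=-1/(1+r)+O(\delta)$, which cancels the derivative of the logarithm in $V_1$. Since $r'=a-mr$,

$$\nabla G_1(\bar x)=\big(-a+mr+O(\delta)\big)e_1=-\bar x'+O(\delta).$$

The strong convexity of $G_1$ now yields

$$\frac12\frac d{dt}\|x-\bar x\|^2\le\frac{\delta^2}2-m\|x-\bar x\|^2+O(\delta)\|x-\bar x\|\le O(\delta^2)-\frac m2\|x-\bar x\|^2.$$

By Gronwall's inequality, (11) holds uniformly on $I$.

**Step 5: the noise.** By (9), the processes $\beta_t^\perp$ and $P\beta_t$ evolve separately. The first is an Ornstein–Uhlenbeck process with second moment at most $p/\ell$. For the second, let

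$$n(t)=\mathbb E\big[\|P\beta_t-\sqrt p\,(c+x(t))\|^2\mid y\big].$$

Itô's formula gives $n'\le-2mn+4$, and $n(0)=0$. So $n\le2/m$.

Thus $\mathrm{Law}(\beta_t\mid y)$ is within $W_2$ distance $\delta\sqrt p$ of the point mass at $\hat\beta+\sqrt p\,P^\top x(t)$. By (10), $\pi_y$ is within $\delta\sqrt p$ of the point mass at $\hat\beta$. The triangle inequality and (11) give $|d_y(t)/\sqrt p-r(t)|=O(\delta)$, uniformly on $I$. Choosing $\delta$ small completes the proof. ∎

#### 8.2.2 Statement and proof of helper Lemma 2

**Lemma 2.** *For $\delta\in(0,1)$, there is a convex function $\Phi$ on $\mathbb R^2$ with Lipschitz gradient, which vanishes on $\mathbb R_+e_1$, satisfies $\Phi(x)\ge(x_1^-)^2/2$, and has the following property. Let $\omega$ be the gradient flow of $\Phi(x)+x_2^2/2$ started at $-e_1$. For some $s_\delta<\infty$,*

$$1-\delta\le\|\omega(s)\|\le1\quad(0\le s\le s_\delta),\qquad\|\omega(s_\delta)-e_1\|\le2\delta.$$

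*Proof.* Let $A=4\pi/\delta$, and set

$$\Phi(x)=\frac N2\int_0^\pi\big((x_2\cos\alpha-x_1\sin\alpha)^+\big)^2e^{A\alpha}\,d\alpha.$$

This function is convex, homogeneous of degree two, and has a Lipschitz gradient. It vanishes exactly on $\mathbb R_+e_1$. By compactness, $\Phi(x)\ge(x_1^-)^2/2$ for all $x$ once $N$ is large.

At polar angles $\theta\in[0,\pi]$, we have $\Phi(x)+x_2^2/2=\|x\|^2h(\theta)/2$, where

$$h(\theta)=N\gamma(\theta)+\sin^2\theta,\qquad\gamma(\theta)=e^{A\theta}\int_0^\theta e^{-A\alpha}\sin^2\alpha\,d\alpha.$$

Note that $\gamma'\ge A\gamma$. Enlarge $N$ so that $N\gamma(\delta)\ge2$. On $[\delta,\pi]$, we then have $2\le h\le\frac32N\gamma$, and

$$h'\ge AN\gamma-1\ge(A-\tfrac12)N\gamma\ge Ah/2.$$

While the angle of $\omega$ is in this interval, the flow satisfies

$$\frac{d\theta}{ds}=-\frac{h'(\theta)}2\le-\frac{Ah(\theta)}4,\qquad0\ge\frac d{ds}\log\|\omega\|=-h(\theta)\ge\frac4A\frac{d\theta}{ds}.$$

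So $\theta$ decreases from $\pi$ to $\delta$ in a finite time $s_\delta$. Meanwhile, $\log\|\omega\|$ decreases by at most $4\pi/A=\delta$. Both claims follow. ∎

#### 8.2.3 Statement and proof of helper Lemma 3

**Lemma 3.** *For $p\ge2$ and $q\in\mathbb R$:*

*(a) $0\le-\Psi'(q)\le\sqrt\ell+\ell q^-$;*

*(b) $(1-1/p)/(q+\ell^{-1/2})\le-\Psi'(q)\le1/q$, if $q>0$;*

*(c) $(1-1/p)/(q^++2\ell^{-1/2})^2\le\Psi''(q)\le\ell$.*

*Proof.* Let $S>0$ have density proportional to $s^{p-1}e^{-p\ell(s-q)^2/2}$. Differentiation and integration by parts give

$$-\Psi'=\ell\,\mathbb E(S-q)=(1-1/p)\,\mathbb ES^{-1},\qquad\ell\,\mathbb E[S(S-q)]=1,\qquad\Psi''=\ell-p\ell^2\,\mathrm{Var}\,S.$$

The middle identity implies $(\mathbb ES^2)^{1/2}\le q^++\ell^{-1/2}$. This proves (a) and, by Jensen's inequality, the lower bound in (b). It also implies $\ell\,\mathbb ES\,(\mathbb ES-q)\le1$. Since $\mathbb ES\ge q$, the upper bound in (b) follows.

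For a density $e^{-U}$ on an interval, with $U''>0$, the inequality of Brascamp and Lieb (1976) gives $\mathrm{Var}\,S\le\mathbb E[1/U''(S)]$. Here $U''(s)=p\ell+(p-1)/s^2$, so

$$\Psi''\ge\ell\,\mathbb E\frac{p-1}{p\ell S^2+p-1}\ge\frac{1-1/p}{\mathbb ES^2+1/\ell}.$$

This proves (c). ∎

#### 8.2.4 Statement and proof of helper Lemma 4

**Lemma 4.** *The function $e^{-pV}$ is integrable, and $\mathbb E\|\xi\|^2\le C_\delta(\ell^{-2}+p^{-2})$.*

*Proof.* Let $\varphi(s)=(1-a)s+\log(1+s^+)-s^++ms^2/2$. By the definition of $a$, we have $\varphi\ge0$ on $[0,R]$. Also, $\varphi(s)\ge s$ for $s<0$, and $\varphi'(s)\ge-1$ for $s>R$.

Writing $h=\mathrm{dist}(x_1,[0,R])$, it follows that $\varphi(x_1)\ge-h$, while $V_0(x)\ge h^2/2$. Since $\ell h^2/4-h\ge-1/\ell$,

$$V(x)\ge\tfrac\ell2V_0(x)+\delta\|x\|+\tfrac{5\delta}2\|x\|^2-\tfrac1\ell.$$

This gives integrability. Next, $V_0$ is convex and $V_0(0)=0$, so for $\eta\in(0,1)$,

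$$V(\eta x)\le\eta\ell V_0(x)+2\eta\|x\|+\tfrac{m+5\delta}2\eta^2\|x\|^2+\tfrac1\ell.$$

For $\eta$ small in terms of $\delta,m$, we get $V(x)-V(\eta x)\ge\delta\|x\|/2-2/\ell$. Therefore

$$\mathbb E\exp\Big(\frac{p\delta}2\|\xi\|-\frac{2p}\ell\Big)\le\frac{\int e^{-pV(\eta x)}dx}{\int e^{-pV(x)}dx}=\eta^{-2}.$$

Integrating the resulting tail bound proves the claim. ∎

#### 8.2.5 Proofs of Theorem 2 and Corollary 1

For $m\ge1$, apply Proposition 1 with $R=1$. Then $a=1$, $r=D_m$, and $I=[0,\infty)$, which proves Theorem 2.

The upper bound in Corollary 1 follows from (8), by taking $t=0$ and $t\to\infty$. For the lower bound, apply Theorem 2 with $m'=\max\{m,1\}$. We have $\mathcal M(p,m',L)\subseteq\mathcal M(p,m,L)$, and $\inf_tD_{m'}(t)=1/m'$ by (5). ∎

#### 8.2.6 Proof of Corollary 2

Use the model of Theorem 2, and fix $y$ satisfying (10). The planar iterates $X_k=P\beta^{(k)}/\sqrt p-c$ obey

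$$X_k=X_{k-1}-\tau_k\nabla G(X_{k-1})+\sqrt{2\tau_k/p}\;Pz^{(k)}.$$

Let $x_k$ be the noiseless iterates from $x_0=-c$. Put $g_k=\nabla G(x_k)$ and $t_k=\sum_{j\le k}\tau_j$, and let $\tilde x$ interpolate the points $(t_k,x_k)$ linearly.

The gradient of $G$ is $\Lambda$-Lipschitz with $\Lambda=\delta L$, so $\langle\nabla G(x)-g_k,x-x_k\rangle\ge\|\nabla G(x)-g_k\|^2/\Lambda$. On $[t_k,t_{k+1}]$, this gives

$$\frac12\frac d{dt}\|x-\tilde x\|^2=-\big\langle\nabla G(x)-g_k,\;x-x_k+(t-t_k)g_k\big\rangle\le\frac\Lambda4(t-t_k)^2\|g_k\|^2.$$

Let $x_*$ minimize $G$. It is the limit of $x(t)$, so $\|x_*\|=O(1)$ by (11). The descent lemma gives

$$\sum_k\tau_{k+1}\|g_k\|^2\le2\big(G(x_0)-G(x_*)\big)\le\Lambda\|x_0-x_*\|^2.$$

Hence $\|x(t_k)-x_k\|^2\le\Lambda^2\|x_0-x_*\|^2/(6L^2)=O(\delta^2)$. By (11), $\|x_k\|\ge1/m-O(\delta)$ for every $k$.

Each gradient step contracts distances by a factor $1-m\tau_k\le1-\tau_k$. Define $v_0=1$ and $v_k=(1-\tau_k)v_{k-1}+2\tau_k$, so that $v_k\le2$. By induction, $\sqrt p\,\|X_k-x_k\|$ has second moment at most $2v_k$. It is also a $\sqrt{v_k}$-Lipschitz function of the standard normal inputs, including the initial point if that is random. Gaussian concentration gives

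$$\mathbb P\big(\sqrt p\,\|X_k-x_k\|>2+\delta\sqrt p\mid y\big)\le e^{-\delta^2p/4}.$$

By a union bound, $\|X_k\|\ge1/m-O(\delta)$ for all $k\le e^{\delta^2p/8}$, with conditional probability at least $1-\delta$. Finally, (10) gives $g(\beta^{(k)})\ge\sqrt p\,(\|X_k\|-\delta)$ and $\mathbb E[g(\beta)\mid y]\le\delta\sqrt p$. Take $\delta$ small. ∎

### 8.3 Proofs for Section 6

In this section, $c$ and $C$ denote positive universal constants. Write

$$U=F_y+\tfrac12\|\cdot\|^2,\qquad\mu=\mathbb E[\beta\mid y],\qquad\sigma^2=\mathrm{tr}\,\mathrm{Cov}(\beta\mid y),\qquad Z^2=p+\|\mu\|^2.$$

Integration by parts gives $\mathbb E[\langle\nabla U(\beta)-\nabla U(\mu),\beta-\mu\rangle\mid y]=p$. So $p/\kappa\le\sigma^2\le p$. By (8), it follows that $d_y(1)\le2d_y(0)\le2Z$.

#### 8.3.1 Proof of Theorem 3

**Upper bound.** First, $\mathbb E\,d_y(1)^2\le4p\le4\kappa\mathcal B$.

Next, Jensen's inequality gives $\mathbb Ee^{Z^2/4}\le e^{p/4}2^{p/2}\le e^p$. With $Z_0^2=8(p+\log\kappa)$, we obtain

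$$\mathbb E\big[Z^2\mathbf 1\{Z>Z_0\}\big]\le8e^{-Z_0^2/8}\,\mathbb Ee^{Z^2/4}\le8/\kappa\le8\mathcal B.$$

Use Lemma 5 when $Z\le Z_0$, and $d_y(1)\le2Z$ otherwise. This gives $\mathbb E\,d_y(1)^2\le(CZ_0^4+32)\mathcal B$.

**Lower bound.** It suffices to take $m=1$. Let $\kappa_0$ be a large universal constant.

*Case 1: $\kappa\le\kappa_0$.* Take $y\sim\mathrm{Normal}(\beta,I_p)$. The posterior has covariance $I_p/2$, and the dynamics at time one have covariance $(1-e^{-2})I_p$. So the ratio is at least a positive constant.

*Case 2: $\kappa>\kappa_0$ and $p>\log\kappa$.* Both $p$ and $L$ are large. Theorem 2, with $\varepsilon=1/2$, gives a ratio of at least $cp/(p/L+1/p)$, which has order $\min\{\kappa,p^2\}$.

*Case 3: $\kappa>\kappa_0$ and $p\le\log\kappa$.* Let $s=\sqrt{(\log\kappa)/5}$, and write $\vartheta$ for the first coordinate of $\beta$. Observe each other coordinate with independent $\mathrm{Normal}(0,1/L)$ noise. Draw $y_0\in\{0,1\}$ with

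$$\mathbb P(y_0=1\mid\beta)=\frac1{1+e^{-s(\vartheta-3s)}}.$$

If $y_0=0$, observe $y_1\sim\mathrm{Normal}(\vartheta,2/L)$. If $y_0=1$, observe $y_1=\vartheta-\xi$, where $\xi$ is independent with density proportional to $e^{-\xi^2/2}/\cosh(s\xi/10)$. Then $\mathbb E\xi^2\le C/s^2$. For large $\kappa$, the model lies in $\mathcal M(p,1,L)$.

Completing the square shows that the joint density of $\vartheta$ and the event $\{y_0=1\}$ is

$$\frac{e^{-5s^2/2}}{1+e^{s(\vartheta-3s)}}\cdot\frac{e^{-(\vartheta-s)^2/2}}{\sqrt{2\pi}}.$$

Hence $q=\mathbb P(y_0=1)=(1-o(1))\kappa^{-1/2}$ as $\kappa\to\infty$. Given $y_0=1$, the law of $\vartheta$ is within $o(1)$ of $\mathrm{Normal}(s,1)$ in total variation. Estimating each coordinate by its noisy observation gives

$$\mathcal B\le2p/L+Cq/s^2\le2Cq/s^2.$$

Given $y_0=1$, with probability $1-o(1)$ we have both $|y_1-s|\le s/100$ and $\mathbb E[\xi^2\mid y]\le1$. For such data, consider the first coordinate of the noiseless flow:

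$$b'=\frac s{1+e^{s(b-3s)}}-(b-y_1)-\frac s{10}\tanh\frac{s(b-y_1)}{10},\qquad b(0)=0.$$

Since $b'\le2.11s-b$, we have $b\le2.11s$ at all times. The first term is then at least $0.99s$, so $b'\ge1.88s-b$ and $b(1)\ge1.18s$.

By Itô's formula and strong convexity, the first coordinate of the diffusion at time one is within $L^2$ distance $1$ of $b(1)$. Under the posterior, $\vartheta$ is within $L^2$ distance $1$ of $y_1\le1.01s$. Thus $d_y(1)\ge0.17s-2$, and $\mathbb E\,d_y(1)^2\ge cqs^2$. The ratio is at least a constant times $s^4$, which has order $(p+\log\kappa)^2$. ∎

#### 8.3.2 Statement and proof of helper Lemma 5

**Lemma 5.** *For every $y$, we have $d_y(1)\le CZ^2\sigma$.*

*Proof.* If $\sigma Z\ge1/32$, this follows from $d_y(1)\le2Z$. So assume $\sigma Z<1/32$. Write $\gamma=1/(8\sigma)$ and $\rho=\|b-\mu\|$.

We first show that $U$ grows quickly. The ball $A$ of radius $2\sigma$ around $\mu$ has posterior mass at least $3/4$. By Borell's lemma (Borell, 1974), the mass outside the concentric ball of radius $2\sigma s$ is at most $\frac34\,3^{-(s+1)/2}$, for $s\ge1$. The set $(b+A)/2$ lies at distance at least $\rho/2-\sigma$ from $\mu$. For $\rho\ge6\sigma$, this bound and log-concavity give

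$$\tfrac34e^{-\gamma\rho}\ge\pi_y\Big(\frac{b+A}2\Big)\ge2^{-p}\int_A\sqrt{\pi_y(b)\pi_y(b')}\,db'\ge\tfrac34\,2^{-p}e^{-(U(b)-\min U)/2}.$$

So $U(b)-\min U\ge2\gamma\rho-2p$. The same inequality is trivial for $\rho<6\sigma$.

Convexity and integration by parts give $U(\mu)\le\mathbb E[U(\beta)\mid y]\le\min U+p$. Therefore

$$F_y(b)-F_y(\mu)\ge2\gamma\rho-3p-\rho\big(\|\mu\|+\rho/2\big).$$

For $\rho\le6p/\gamma$, we have $\|\mu\|+\rho/2\le Z+24p\sigma\le\gamma/2$. The right side is then at least $\frac32\gamma\rho-3p$, which equals $\gamma\rho$ at $\rho=6p/\gamma$. By convexity of $F_y$, for every $b$,

$$\langle\nabla F_y(b),b-\mu\rangle\ge F_y(b)-F_y(\mu)\ge\gamma\rho-3p.$$

We now turn this drift bound into a moment bound. Let $\mathcal L=\Delta-\nabla F_y\cdot\nabla$, $Y=(\gamma^2\rho^2+p^2)^{1/2}$, and $Q=e^{Y/4}$. Then $\|\nabla Y\|\le\gamma$, and

$$\mathcal LY\le\gamma^2(4p-\gamma\rho)/Y\le\gamma^2(5p/Y-1).$$

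Treating $Y\ge20p$ and $p\le Y<20p$ separately,

$$\mathcal LQ\le\frac{\gamma^2Q}4\Big(\frac{5p}Y-\frac34\Big)\le-\frac{\gamma^2}8Q+\frac54\gamma^2e^{5p}.$$

Since $\|\mu\|\le\gamma/2$, we have $Q(0)\le e^{\gamma^2/8+p/4}$. Itô's formula, with localization, gives at time $t=1$

$$\mathbb E[Q(\beta_t)\mid y]\le e^{-\gamma^2/8}Q(0)+10e^{5p}\le11e^{5p}.$$

It follows that $\mathbb E[Y(\beta_t)^2\mid y]\le Cp^2$, and so $\mathbb E[\|\beta_t-\mu\|^2\mid y]\le Cp^2\sigma^2$. Comparing both laws with the point mass at $\mu$ gives $d_y(1)\le Cp\sigma+\sigma$. Since $1\le p\le Z^2$, the claim follows. ∎

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

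J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

A. Daniilidis, O. Ley, and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94:183–199, 2010.

A. Dauber, M. Feder, T. Koren, and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.

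Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29:1–17, 1998.

M. Muratori and G. Savaré. Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *Journal of Functional Analysis*, 278, 2020.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

A. Suggala, A. Prasad, and P. K. Ravikumar. Connecting optimization and regularization paths. In *NeurIPS*, 2018.

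J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. In *ICML*, 2025.
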